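# Asymptotically Minimax Prediction Against Twice Differentiable Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential regression of individual sequences under the squared error, in competition with all functions on a $p$-dimensional cube that have bounded second derivatives. Vanli, Sayin and Kozat gave a regret bound of $o(p^2n)$ for this problem, and later work found the optimal power of $n$. We attain the minimax regret itself. For every $p\ne4$, we prove that the minimax regret is asymptotic to a constant times a power of $n$, and we construct a deterministic algorithm that asymptotically comes within a factor $1+\varepsilon$ of it. The cost per sample is logarithmic in $n$ for $p\ge5$ and polynomial for $p\le3$. For $p\ge5$ we also determine the joint dependence on $n$, $p$ and the smoothness bound up to absolute constants. A randomized tree algorithm attains it with $O(p^2+\log n)$ operations per sample.

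## I. Introduction

We study the sequential estimation of a desired sequence from regressor vectors, with no statistical model for either. Vanli, Sayin and Kozat [1] use an incremental decision tree to compete with the best twice differentiable function chosen in hindsight. Their main theorem bounds the regret by $o(p^2n)$. The cost per sample is $O(p^2\log n)$ when the regressors are evenly spread.

The growth rate of the regret is now understood. Rakhlin and Sridharan [2] found the minimax rates up to logarithmic factors; here they are $n^{p/(p+4)}$ for $p\le4$ and $n^{1-2/p}$ for $p\ge4$. Gaillard and Gerchinovitz [3] gave an explicit chaining algorithm. Liautaud, Gaillard and Wintenberger [4], [5] obtained the optimal exponents adaptively and in polynomial time, using chaining trees and wavelets. These results compare an algorithm with the optimum only up to constant or logarithmic factors, and they do not determine the dependence on $p$. The wavelet method [5], which covers our class, updates exponentially many coefficients in $p$ at each sample.

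Sharper results exist for related problems. Exactly minimax strategies are known for some finite dimensional square loss games [6], and exact asymptotic risks are known for ellipsoids under Gaussian noise [7]. They rest on a quadratic structure that our class lacks. For noiseless approximation from $n$ chosen points, Krieg [8] showed that the optimal error on our class has order $pn^{-2/p}$ once $n$ is large. The term $pn^{-2/p}$ below, and the Euclidean bumps used to bound it from below, are counterparts of his result.

Our main contributions are as follows. *i)* For $p\ge5$ we find the minimax regret up to absolute constants, including a transition near $n=2^p$, and attain it at a cost polynomial in $p$. *ii)* For every $p\neq4$ we prove that the normalized minimax regret converges. *iii)* For every $p\ne4$ we give an efficient algorithm whose regret is asymptotically at most $1+\varepsilon$ times the minimax regret.

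Section II describes the problem and Section III states the results. Section IV constructs the algorithms and gives the proofs. Section V concludes.

## II. Problem Description

At time $t$ the algorithm sees $x_t\in X=[0,1]^p$, predicts $\hat d_t\in[-1,1]$, and then sees $d_t\in[-1,1]$. Its regret against a function $f$ is
$$R_n(f)=\sum_{t\le n}\big[(d_t-\hat d_t)^2-(d_t-f(x_t))^2\big].$$
For $D>0$ and $B\ge1$, let $\mathcal F_{D,B}$ consist of the functions with Lipschitz gradient such that $|f|\le B$ and $|\partial_{ij}f|\le D$ almost everywhere. Put $\mathcal F=\mathcal F_{D,1}$. The minimax regret over deterministic algorithms is
$$V_n=\inf_{\text{algorithm}}\ \sup_{\text{data}}\ \sup_{f\in\mathcal F}R_n(f).$$

The class $\mathcal F$ is compact in $C^1$. By dilation and mollification, each member is a $C^1$ limit of smooth members whose Hessians converge in $L^{p+1}$. Restricting to twice differentiable functions therefore leaves $V_n$ unchanged.

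The setting of [1], with range $[-A,A]$ and derivative bound $D_0$, corresponds to $D=4AD_0$, with regrets multiplied by $A^2$. We read that derivative bound in absolute value, as the Taylor argument in [1] requires, and we make the size $B$ of the competitor explicit.

## III. Asymptotically Minimax Regression via Decision Trees

Define
$$m=\max\{0,\,p-\log_2n\},\qquad r(m)=\frac{m}{\log_2(2p/m)},\qquad \psi=r(m)^2+p\,n^{-2/p},$$
with $r(0)=0$.

**Theorem 1.** *Let $p\ge5$. There is a randomized algorithm that knows none of $n,D,B$, uses $O(p^2+\log n)$ operations per sample, and satisfies*
$$\mathbb E\sup_{f\in\mathcal F_{D,B}}R_n(f)\le C\Big[n\min\{1,D\psi\}+B\sqrt{n\ln(npB)}\Big]\tag{1}$$
*for all $n,D,B$, even if the data react to its predictions. Moreover,*
$$\tfrac1{2500}\,n\min\{1,D\psi\}\le V_n\le C\,n\min\{1,D\psi\},\tag{2}$$
*where the left inequality always holds and the right one holds for $D\ge n^{-1/11}$. All constants are absolute.*

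Thus the factor $p^2$ in [1] is the right one for short sequences, since $\psi\asymp p^2$ when $n\le2^{0.99p}$. By $n=2^p$ it has dropped to order $p$.

Theorem 1 is also a step towards the exact asymptotics. Set
$$\alpha=\frac p{p+4}\quad(p\le3),\qquad \alpha=1-\frac2p\quad(p\ge5).$$

**Theorem 2.** *For every $p\ne4$ and $D>0$, the limit $c_*=\lim_{n\to\infty}V_n/n^\alpha$ exists and lies in $(0,\infty)$. For $p\ge5$, $c_*/(pD)$ lies between two positive absolute constants.*

Our main result is that this constant can be approached efficiently.

**Theorem 3.** *For every $p\ne4$, $D>0$ and $\varepsilon>0$, there is a deterministic algorithm that does not know $n$ and satisfies*
$$\sup_{\mathrm{data}}\ \sup_{f\in\mathcal F}R_n(f)\le(1+\varepsilon)V_n$$
*for all sufficiently large $n$. It uses $O(\log n)$ arithmetic operations per sample if $p\ge5$, and $n^{O(1)}$ if $p\le3$. The implied constants depend on $p,D,\varepsilon$.*

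## IV. Construction of the Algorithms and Proofs of the Theorems

### A. Notation and Standard Results

A level-$j$ *cell* $Q$ is a dyadic cube of side $2^{-j}$. For $x\in Q$, let $y\in X$ be its position after rescaling $Q$ to $X$, and put $\phi_Q(x)=(1,y/p)$. Let $T_Qf$ be the first order Taylor polynomial of $f$ at the corner $y=0$.

If $|\partial_{ij}f|\le D$, then over an $\ell_1$ distance $s$ the Taylor error is at most $Ds^2/2$, and each $\partial_if$ changes by at most $Ds$. Hence, for a level-$j$ cell $Q$ with parent $Q'$,
$$T_Qf-T_{Q'}f=Dp^24^{-j}\langle w^f_Q,\phi_Q\rangle,\qquad\|w_Q^f\|_\infty\le1.\tag{3}$$

If $\hat d$ is a number $u$ clipped to $[-1,1]$ and $e=d-\hat d$, then $e(u-\hat d)\le0$. Therefore
$$(d-\hat d)^2-(d-f)^2\le2e(f-u)-(f-\hat d)^2.\tag{4}$$

For competitors bounded by $1$, a worst case regret bound at time $n$ also holds at all earlier times, since the data can be continued with $d=f(x)$. We call this *padding*.

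We use the following published results.

**(F1)** Gradient descent [9]. For $\phi_t\in\mathbb R^N$ with $\|\phi_t\|_2\le2$ and $|e_t|\le3$, projected gradient descent produces $w_t\in[-1,1]^N$ with $\sum_{t\le n}e_t\langle w-w_t,\phi_t\rangle\le C\sqrt{Nn}$ for all $n$ and $w\in[-1,1]^N$. It updates only the coordinates where $\phi_t\ne0$.

**(F2)** Coin betting [10]. For $|g_t|\le1$, there is a constant time rule with $\sum_{t\le n}g_t(v-v_t)\le|v|\sqrt{n\ln(1+24n^2p^2v^2)}+1/p$ for all $n$ and $v\in\mathbb R$.

**(F3)** Exponential weights [11]. Under our loss, a mixture loses at most $8\ln(1/\pi_i)$ more than an expert of prior weight $\pi_i$. For sleeping experts this holds over the rounds in which the expert is awake [12]. For $N$ experts with linear gains in $[-G,G]$, the regret is at most $CG\sqrt{n\ln N}$ for all $n$.

**(F4)** Chaining [3]. Let $N(\rho)$ be the uniform covering number of a class bounded by $1$. For a horizon $T$ and $1/T<\rho<1$, some algorithm has regret at most $5+50\ln N(\rho)+120\sqrt T\int_0^{\rho/2}\sqrt{\ln N(u)}\,du$.

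**(F5)** Entropy [13]. On a cube of side $s$, a class with $|\partial_{ij}f|\le D$ and uniform diameter at most $\beta$ has $\ln N(\rho)\le C_{p,D}[(s^2/\rho)^{p/2}+\ln(3+\beta/\rho)]$. The logarithm accounts for the affine part.

We also use an affine version of the chaining trees of [3], [4]. Each input descends to a prescribed level, which may depend on the input, and $Tf$ denotes the Taylor polynomial of its last cell. Suppose that at most $N_j$ level-$j$ cells can be reached. Suppose also that the coefficients of the level-$j$ increments in the basis $\phi_Q$ are bounded by $s_j$, where the level-$0$ increment is $T_Xf$. One copy of (F1) per level gives the *tree regressor*, whose outputs $\hat\ell_t$ satisfy
$$|\hat\ell_t|\le2\sum_js_j,\qquad\sum_{t\le n}e_t\big(Tf(x_t)-\hat\ell_t\big)\le C\sqrt{pn}\sum_js_j\sqrt{N_j}.\tag{5}$$

### B. Outline of the Algorithms

An affine model on a cell of side $h$ has error of order $Dp^2h^2$. For Theorem 1 we reduce this error by rounding the input to random vertices of the cell. When there are too many vertices to learn, we store models only on a covering code.

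For Theorems 2 and 3 we charge the data source a price $\lambda$ per sample. The value of this priced game is additive over independent regions. It has exact asymptotics because the game at a very small price contains many shrunken copies of the game at a larger price. Additivity also reduces nearly optimal prediction to small games on single cells, which can be solved directly.

### C. Proof of Theorem 1 and Construction of the Algorithm

In this subsection $C$ is absolute. With $L=\log_2(2p/m)\ge1$, we have $r'(m)=1/L+1/(L^2\ln2)$. So $r$ is increasing and $3$-Lipschitz on $[0,p]$.

**Lower bound.** Let $\beta(s)=(1-s)_+^3$. We construct two families of $n$ disjoint bumps.

First, put $\rho^2=pn^{-2/p}/(8\pi e)$. A Euclidean ball of radius $2\rho$ has volume at most $1/n$, so $X$ contains $n$ points $v$ that are $2\rho$-separated. The bumps $\beta(\|x-v\|_2^2/\rho^2)$ have second derivatives bounded by $30/\rho^2\le2050\,n^{2/p}/p$.

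Second, suppose $m>0$. The function $k\log_2(ep/k)$ increases on $(0,p]$, and at $k=r/4$ it equals $\frac m{4L}(L+\log_2(2eL))\le m$. A Hamming ball of radius $r/4$ thus has at most $2^m$ points. Greedy selection gives $n=2^{p-m}$ vertices $v$ of $X$ at mutual distances above $r/4$. Since $\|x-v\|_1$ is affine on $X$, the bumps $\beta(8\|x-v\|_1/r)$ have second derivatives bounded by $384/r^2$.

For one of the two families, all signed sums of bumps of height $H=\min\{1,D\psi/2500\}$ belong to $\mathcal F$. Present the centers with independent fair signs as labels. Any algorithm has expected loss at least $n$, while the best signed sum has loss $n(1-H)^2$. Hence $V_n\ge nH$.

**Parameters.** Suppose first that $n$ is known. If $n\ge2p^32^p$, let $K=0$ and let $J$ be the largest integer with $2p^32^{(J+1)p}\le n$. Otherwise let
$$J=0,\qquad m'=\min\{p,\lceil m+\log_2(2p^3)\rceil\},\qquad K=\min\{p,\lceil8r(m')\rceil\}.$$
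Put $h=2^{-J}$.

For $K=0$ let $\mathcal C=\{0,1\}^p$. For $K\ge1$, put $b=\lfloor\log_2(1+p/K)\rfloor$ and choose $K$ disjoint blocks of $2^b-1$ coordinates. Let $\mathcal C$ consist of the binary vectors that are Hamming codewords on each block, so $|\mathcal C|=2^{p-Kb}$. Syndrome decoding maps a vertex $Z$ to $\bar Z\in\mathcal C$ with $\|Z-\bar Z\|_1\le K$ in $O(p)$ operations.

With $N_*=(p+1)2^{Jp}|\mathcal C|$, we claim that
$$h^2(p+K^2)\le C\psi,\qquad\text{and}\qquad N_*\le n/p^2\ \text{ if }K<p.\tag{6}$$
In the first case both statements follow from the choice of $J$, because $(2p^3)^{2/p}\le C$. In the second case, $n^{-2/p}\ge1/C$ and $K\le8r(m)+C\ln p$, which gives the first statement. If $K<p$, then $m'<p$ and $K\le8m'$, so $\log_2(2p/m')\le b+5\le6b$. It follows that $Kb\ge m'$ and $|\mathcal C|\le n/(2p^3)$, which gives the second.

**The algorithm.** Keep a vector $w_Q\in[-1,1]^{p+1}$ for each cell of levels $1,\dots,J$. Keep another such vector $w_{Q,z}$ for each level-$J$ cell $Q$ and each $z\in\mathcal C$. At time $t$:

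1. Find the cells $Q_0\supset\dots\supset Q_J$ containing $x_t$, and its position $y$ in $Q_J$.
2. Draw independent vertices $Z_1,\dots,Z_p\in\{0,1\}^p$, each with independent coordinates and mean $y$.
3. Compute
$$z_t=\sum_{j=1}^J4^{-j}\langle w_{Q_j},\phi_{Q_j}(x_t)\rangle+\frac{h^2}p\sum_{k=1}^p\big\langle w_{Q_J,\bar Z_k},\,(1,(Z_k-\bar Z_k)/p)\big\rangle\in[-3,3].$$
4. Put $a_t=(1,x_t,z_t/3)$ and predict $u_t=\langle v_t,a_t\rangle$, clipped to $[-1,1]$.
5. With $e_t=d_t-\hat d_t$, update each level, and the block of all $w_{Q,z}$, by (F1). Update coordinate $i$ of $v_t$ by (F2) with $g_t=e_ta_{t,i}/2$.

Learning the scale of $z_t$ separately follows [14]. Vectors are created on first use and stored in binary tries, so the cost per sample is $O(p^2+pJ)=O(p^2+\log n)$.

**Approximation error.** Fix $f\in\mathcal F_{D,B}$. On a level-$J$ cell $Q$, write $g(y)=(f-T_Qf)(x)$. Then
$$|g|\le Dp^2h^2/2,\qquad|\partial_ig|\le Dph^2,\qquad|\partial_{ij}g|\le Dh^2.$$
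Thus $w^f_{Q,z}=(g(z),p\nabla g(z))/(Dp^2h^2)$ lies in $[-1,1]^{p+1}$. Let $z_t^f$ be the value of step 3 for these weights and those in (3).

Replacing the coordinates of $y$ by those of $Z$ one at a time gives $|\mathbb Eg(Z)-g(y)|\le Dph^2/8$. Expanding $g(Z_k)$ about $\bar Z_k$, we obtain
$$|f(x_t)-T_Xf(x_t)-Dp^2z_t^f|\le Dh^2(p+K^2)+|\zeta_t(f)|,\tag{7}$$
where $\zeta_t(f)=\frac1p\sum_kg(Z_k)-\mathbb Eg(Z)$.

Suppose $K<p$, and put $\sigma=Dph^2$. Each of the $p^2$ random bits changes $\zeta_t(f)$ by at most $\sigma/p$. The bounded differences inequality gives, conditionally on the past and on $x_t$,
$$\mathbb E\exp(|\zeta_t(f)|/\sigma)\le2e^{1/8}<e.$$
Group the functions $f$ by rounding all $w^f_{Q,z}$ to multiples of $1/p$. By (6) there are at most $(2p+1)^{N_*}\le e^n$ groups. Over one representative per group, the expected maximum of $\sum_t|\zeta_t|$ is therefore at most $2\sigma n$. Within a group, the values of $g$ at any vertex differ by at most $Dh^2(2p+K^2)$. Consequently,
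$$\mathbb E\sup_f\sum_t|\zeta_t(f)|\le CD\psi n.\tag{8}$$

**Learning error.** Since $p\ge5$, the numbers $4^{-j}2^{jp/2}$ grow with ratio at least $\sqrt2$. By (F1) and (6),
$$Dp^2\sum_te_t(z_t^f-z_t)\le CDp^2h^2\sqrt{nN_*}\le CD\psi n.\tag{9}$$
If $K=p$, then (8) and (9) hold directly, because each summand is $O(Dp^2)$ and $p^2\le C\psi$.

The oscillation of $T_Xf$ on $X$ equals $\|\nabla f(0)\|_1$ and is at most $2B+Dp^2$. So $v=(f(0),\nabla f(0),3Dp^2)$ has $\|v\|_1\le4W$, where $W=B+Dp^2$. Combining (4), (7)–(9) and (F2) with competitor $v$ gives
$$\mathbb E\sup_fR_n(f)\le CD\psi n+CW\sqrt{n\ln(npW)}.\tag{10}$$
The same argument bounds the regret at every earlier time.

**Unknown length.** Restart at the powers of two. The Lipschitz property of $r$ gives
$$\psi(2^{-s}n)\le C(1+s^2)2^{2s/5}\psi(n)\qquad(0\le s\le\log_2n);$$
here we use that the second term of $\psi$ exceeds $1$ whenever the first is nonzero. Summing over the epochs therefore preserves (10).

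If $D\psi\ge1$, then (1) follows from $R_n\le4n$. If $Dp^2\le16B$, it follows directly from (10). In the remaining case $D\le n$ and $\psi<p^2/16=r(p/2)^2$, so $p<2\log_2n$. The last term of (10) is then at most $CDp\sqrt n(\ln n)^{3/2}\le CD\psi n$. This proves (1).

Finally, the mean of the randomized prediction is a deterministic algorithm, and it satisfies (1) by convexity. For $D\ge n^{-1/11}$ we have $\sqrt{n\ln(np)}\le Cpn^{3/5-1/11}\le CD\psi n$. This proves (2). $\square$

### D. Proof of Theorem 2

From now on $C$ may depend on $p$ and $D$, but on nothing else. Put $\gamma=\alpha/(1-\alpha)$, so that $\gamma=p/4$ for $p\le3$ and $\gamma=p/2-1$ for $p\ge5$.

For a bounded class $\mathcal H$ on a set $Y$, define the *priced value*
$$U_\lambda(\mathcal H)=\inf_{\text{algorithm}}\ \sup_{n\ge0,\ \text{data},\ f\in\mathcal H}\,[R_n(f)-\lambda n],$$
where the inputs lie in $Y$. It increases with $\mathcal H$ and $Y$, and decreases with $\lambda$. For a finite partition of $Y$ into sets $Y_i$,
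$$U_\lambda(\mathcal H)\le\sum_iU_\lambda(\mathcal H|_{Y_i}),\tag{11}$$
with equality if the restrictions can be chosen independently. For the inequality, run one algorithm on each part. For the equality, present nearly worst data on the parts one after another. Also, by (F3),
$$U_\lambda(\mathcal H_1\cup\dots\cup\mathcal H_N)\le\max_iU_\lambda(\mathcal H_i)+8\ln N.\tag{12}$$

A *source* is an adapted random sequence $(x_t,d_t)_{t\le\tau}$ with $\mathbb E\tau<\infty$, in which $x_t$ and the event $\{t\le\tau\}$ are predictable. Write $\mu_t$ for the conditional mean of $d_t$, and put $\omega_t=d_t-\mu_t$ and $\Delta_t(f)=f(x_t)-\mu_t$. The *payoff* of the source is
$$\mathbb E\Big[\sup_{f\in\mathcal H}\sum_{t\le\tau}\big(2\omega_t\Delta_t(f)-\Delta_t(f)^2\big)-\lambda\tau\Big].\tag{13}$$
A source is *finite* if $\tau$ is bounded, $d_t=\pm1$, and all its choices are functions of the earlier labels. The next lemma is a priced form of the duality in [2].

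**Lemma 1.** *$U_\lambda(\mathcal H)$ is the supremum of (13) over all sources, and also over finite sources.*

*Proof.* The prediction $\mu_t$ minimizes the conditional expected loss, and the sum in (13) is its regret. So every payoff is at most $U_\lambda$.

Conversely, for bounded $L:\mathcal H\to\mathbb R$, let $\Phi(L)$ be the supremum of (13) over finite sources, with $L(f)$ added inside $\sup_f$. We may assume $\Phi(0)<\infty$. Then $\Phi$ is convex, commutes with adding constants, and satisfies $\Phi(L)\ge\sup L$.

Given $x$, put $L_{a,d}(f)=L(f)+(d-a)^2-(d-f(x))^2$. Prepending one sample to a source shows that $\min_a\mathbb E\,\Phi(L_{a,d})\le\Phi(L)+\lambda$ for every law of $d$ on $\{\pm1\}$. By the minimax theorem, some $a\in[-1,1]$ has $\Phi(L_{a,d})\le\Phi(L)+\lambda$ for both signs. Since $L_{a,d}$ is affine in $d$, this holds for all $d\in[-1,1]$. Predicting this $a$, with $L=R_{t-1}$, ensures $\sup_fR_n(f)\le\Phi(0)+\lambda n$. $\square$

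Put $\Lambda(\mathcal H)=\limsup_{\lambda\to0}\lambda^\gamma U_\lambda(\mathcal H)$.

**Lemma 2.** *For a cube $Q\subset X$ of side $s$, $\Lambda(\mathcal F|_Q)\le Cs^p$. If $p\le3$ and $\lambda<1$, every class as in (F5) satisfies $U_\lambda\le CE$, where $E=s^p\lambda^{-p/4}+\ln(3+\beta/\sqrt\lambda)$.*

*Proof.* For $p\ge5$, rescale $Q$ to $X$. The deterministic form of (1) gives regret at most $Cs^2n^\alpha+C\sqrt{n\ln(3n)}$ for all $n$. Subtract $\lambda n$ and maximize over $n$. The second term contributes $o(\lambda^{-\gamma})$, because $\gamma>1$.

For $p\le3$ it suffices to prove the second statement. Clip the class to $[-1,1]$, which cannot reduce the regret. By (F5), $\ln N(\rho)\le CE(\sqrt\lambda/\rho)^{p/2}$ for $\rho\le\sqrt\lambda$. Then (F4) with $\rho=\sqrt\lambda$ gives regret at most $C(E+\sqrt{T\lambda E})$. This is at most $\lambda T$ for $T=\lceil C'E/\lambda\rceil$ with $C'$ large. Restarting every $T$ samples and padding gives $U_\lambda\le\lambda T$. $\square$

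The next lemma transfers a game to a smaller amplitude.

**Lemma 3.** *Let $0<\epsilon<1/20$, $0<\eta\le\epsilon^5$ and $0<\lambda<1$. Let $\mathcal H\subset\mathcal F|_Y$ lie within uniform distance $\eta$ of $f_0\in\mathcal F$. Let $b$ range over functions with $|b-(1-\epsilon)f_0|\le\epsilon/8$. Then, for $0<\theta\le\epsilon/8$,*
$$U_{(1-\epsilon)\theta\lambda}(b+\theta\mathcal H)\ge(1-\epsilon)\theta\,U_\lambda(\mathcal H).\tag{14}$$
*If $p\le3$, then also*
$$\liminf_{\theta\to0}\ \inf_b\,U_{(1-9\epsilon)\theta^2\lambda}(b+\theta\mathcal H)\ge(1-\epsilon)^5U_\lambda(\mathcal H)-C\epsilon\lambda^{-p/4}.\tag{15}$$

*Proof.* Fix a finite source for $\mathcal H$. By continuity we may assume $|\mu_t|<1$.

Call a sample *far* if $|\mu_t-f_0(x_t)|>3\sqrt\eta$. For such a sample, $2\omega_t(f-f_0)(x_t)-\Delta_t(f)^2\le4\eta-4\eta=0$. The rest of its term in (13) has mean zero and does not depend on $f$. So drawing the far samples privately, without presenting them, does not reduce the payoff. Sums below run over the remaining samples, for which $\Delta_t^2\le16\eta$.

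Put $\mu_t'=b(x_t)+\theta\mu_t$. Then
$$|\mu_t'-(1-\epsilon)\mu_t|\le\epsilon/2,\qquad(b+\theta f)(x_t)-\mu_t'=\theta\Delta_t(f).$$
The labels $\mu_t'+(1-\epsilon)\omega_t$ lie in $[-1,1]$ and have conditional mean $\mu_t'$. Since $\theta^2\le(1-\epsilon)\theta$, presenting them proves (14).

For (15) we use a Skorokhod embedding. Put $a=(1-\epsilon)^5$. Replace sample $t$ by a batch of independent $\pm1$ labels of mean $\mu_t'$, all at $x_t$. End the batch when $\theta$ times the sum of its centered labels leaves the interval $(-a(1+\mu_t),\,a(1-\mu_t))$. The side of exit serves as $d_t$ for the original source.

Take a sequence of pairs $(\theta,b)$ realizing the limit inferior. Pass to a subsequence along which the finitely many values $\mu_t'$ converge. The bound on $\mu_t'$ shows that the limiting variances satisfy
$$\sigma_t^2\ge\max\{\epsilon/2,\ (1-\epsilon)^2(1-\mu_t^2)\}.$$
By Donsker's theorem, the exit side and $\theta^2$ times the batch length converge in law to the exit side and time of a Brownian motion of variance $\sigma_t^2$. The scaled lengths have uniformly exponential tails, so their conditional means converge too. The overshoot is at most $2\theta$.

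In the limit, $d_t$ has mean $\mu_t$ and the exit position is $a\omega_t$. Let $\nu_t$ be the mean exit time given the side. The standard Brownian exit formulas give
$$0\le\nu_t\le\frac4{3\sigma_t^2}\le\frac3\epsilon,\qquad\mathbb E[\nu_t\mid\text{past}]=\frac{a^2(1-\mu_t^2)}{\sigma_t^2}\le\frac a{(1+\epsilon)^3}.$$
Condition on the labels $d_t$ and apply Jensen's inequality to the supremum. The limiting payoff is at least
$$\mathbb E\Big[\sup_f\sum\big(2a\omega_t\Delta_t(f)-\nu_t\Delta_t(f)^2\big)-(1-9\epsilon)\lambda\sum\nu_t\Big].\tag{16}$$

It remains to replace $\nu_t$ by $a$. Let $\mathcal N\subset\mathcal H$ be a minimal $\epsilon\sqrt\lambda$-net, and put
$$W=\max_{g\in\mathcal N}\Big(\sum\big(\nu_t-a(1+\epsilon)^{-2}\big)\Delta_t(g)^2\Big)_+.$$
For $s=\epsilon^2/(48\eta)$ we have $s\nu_t\Delta_t^2\le\epsilon$, and $e^u\le1+(1+\epsilon)u$ on $[0,\epsilon]$. So the exponential of $s$ times each sum has mean at most $1$. By (F5),
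$$\mathbb EW\le s^{-1}\ln(1+|\mathcal N|)\le C\epsilon\lambda^{-p/4}.$$
If $|u-v|\le\epsilon\sqrt\lambda$, then $u^2\le(1+\epsilon)v^2+2\epsilon\lambda$. Passing from $f$ to the net and back gives
$$\sum\nu_t\Delta_t(f)^2\le a\sum\Delta_t(f)^2+2\epsilon\lambda\sum(1+\nu_t)+2W.$$
Since $\mathbb E\sum\nu_t\le\mathbb E\tau$ and $1-5\epsilon\le a$, the quantity (16) is at least $a$ times the original payoff minus $2\mathbb EW$. Lemma 1 now gives (15). $\square$

**Cutoffs.** Let $\epsilon$ be a small power of $1/2$. The *core* $Q^\circ$ of a cell $Q$ of side $h$ is obtained by removing a boundary *layer* of width $\epsilon h$. The layer has relative volume at most $2p\epsilon$. Let $\chi_Q:Q\to[0,1]$ be smooth, equal to $1$ on $Q^\circ$ and to $0$ near $\partial Q$, with derivatives of order $k\le2$ bounded by $C(\epsilon h)^{-k}$.

Call $g$ *flat* on $Q$ if $|g|\le\kappa h^2$ and $|\nabla g|\le\kappa h$ there. We fix $\kappa=\epsilon^3/C$ so small that flatness implies
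$$|\chi_Qg|\le\epsilon,\qquad|\partial_{ij}(\chi_Qg)-\chi_Q\partial_{ij}g|\le\epsilon D/2.\tag{17}$$

**Lemma 4.** *As $\lambda\to0$, $\lambda^\gamma U_\lambda(\mathcal F)$ converges to a finite limit $S$.*

*Proof.* Put $S=\Lambda(\mathcal F)$, which is finite by Lemma 2. There is an $f_0\in\mathcal F$ such that every $C^1$ ball $\mathcal B_\eta\subset\mathcal F$ about $f_0$ has $\Lambda(\mathcal B_\eta)=S$. Otherwise finitely many balls with smaller $\Lambda$ would cover $\mathcal F$, contradicting (12).

Fix $\epsilon$, and let $\delta\le\epsilon$ be small. Choose a smooth $f_1\in\mathcal F$ with $\|f_1-f_0\|_{C^1}\le\delta$ and $\int|\nabla^2(f_1-f_0)|^{p+1}\le\delta^2$. Partition $X$ into cells of side $h\le\delta$, on each of which every $\partial_{ij}f_1$ varies by at most $\epsilon D/2$.

Call a cell *good* if the mean of $|\nabla^2(f_1-f_0)|^{p+1}$ over it is at most $\delta$. The other cells have total volume at most $\delta$. On a good cell put $q=f_1+T_Q(f_0-f_1)$. Morrey's inequality gives
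$$|f_0-q|+h|\nabla(f_0-q)|\le C\delta^{1/(p+1)}h^2.$$
Taking $\delta$ small and then $\eta\le\epsilon^5$ small makes $f-q$ flat on every good cell, for every $f\in\mathcal B_\eta$. Let $Y$ be the union of the good cores, and put $\mathcal H=\mathcal B_\eta|_Y$. By (11) and Lemma 2,
$$\Lambda(\mathcal H)\ge S-C\epsilon.\tag{18}$$

Split each good cell into $k^p$ equal cubes, and let $\pi_l$ map each good cell homothetically onto its $l$th cube. Given arbitrary $f^{(1)},\dots,f^{(k^p)}\in\mathcal B_\eta$, define
$$\tilde f(\pi_lx)=(1-\epsilon)\big[f_1(\pi_lx)+k^{-2}\chi_Q(x)(f^{(l)}-q)(x)\big],$$
and put $\tilde f=(1-\epsilon)f_1$ outside the good cells. By (17), $\partial_{ij}\tilde f(\pi_lx)/(1-\epsilon)$ is within $\epsilon D$ of the convex combination
$$(1-\chi_Q(x))\,\partial_{ij}f_1(x)+\chi_Q(x)\,\partial_{ij}f^{(l)}(x).$$
Also $|\tilde f|\le1$. Hence $\tilde f\in\mathcal F$.

On $Y$ we have $\tilde f\circ\pi_l=b_l+\theta f^{(l)}$, where $\theta=(1-\epsilon)k^{-2}$ and $b_l=(1-\epsilon)f_1\circ\pi_l-\theta q$. Since $|b_l-(1-\epsilon)f_0|\le C(\delta+\theta)$, Lemma 3 applies for small $\delta$ and large $k$. By the equality case of (11), at every price $\lambda'$,
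$$U_{\lambda'}(\mathcal F)\ge\sum_{l\le k^p}U_{\lambda'}(b_l+\theta\mathcal H).$$

Fix $\lambda<1$. For $p\ge5$ take $\lambda_k=(1-\epsilon)\theta\lambda$ and use (14). For $p\le3$ take $\lambda_k=(1-9\epsilon)\theta^2\lambda$ and use (15). In both cases the powers of $k$ cancel, and
$$\liminf_k\lambda_k^\gamma U_{\lambda_k}(\mathcal F)\ge(1-C\epsilon)\lambda^\gamma U_\lambda(\mathcal H)-C\epsilon.$$
Since $\lambda_{k+1}/\lambda_k\to1$ and $U$ is monotone, the left side equals the limit inferior over all prices tending to zero. Take the limit superior as $\lambda\to0$ on the right, apply (18), and let $\epsilon\to0$. $\square$

**From prices to lengths.** We have $V_n\le U_\lambda(\mathcal F)+\lambda n$, so $S=0$ would imply $V_n=o(n^\alpha)$. For $p\ge5$ this contradicts (2). For $p\le3$, put $k=\lfloor n^{1/(p+4)}\rfloor$ and take $k^p$ disjoint bumps of height $c_0k^{-2}$, with $c_0$ a small constant. Present each center $k^4$ times with fair signs. By Khintchine's inequality the expected regret is at least $(c_0-c_0^2)k^p$, which is again a contradiction. Hence $S>0$.

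Put $c_*=\min_{u>0}(Su^{-\gamma}+u)$, with minimizer $u_*$. Elementary calculus gives
$$\min_{\lambda>0}(S\lambda^{-\gamma}+\lambda n)=c_*n^\alpha,\qquad\max_{s\ge0}(c_*s^\alpha-us)=Su^{-\gamma}.$$
Mix nearly optimal algorithms for the prices $1/i$, with prior weights proportional to $i^{-2}$. This gives one algorithm $\mathcal A$ with regret at most $(c_*+o(1))n^\alpha$. In particular, $\limsup V_n/n^\alpha\le c_*$.

Suppose that $V_n<c'n^\alpha$ for infinitely many $n$, where $0<c'<c_*$. For such an $n$, mix $\mathcal A$ with an algorithm achieving this bound. By padding, the regret at time $sn$ is at most $n^\alpha[\varphi(s)+o(1)(1+s^\alpha)]$, uniformly in $s$, where
$$\varphi(s)=\min\{c_*s^\alpha,c'\}\quad(s\le1),\qquad\varphi(s)=c_*s^\alpha\quad(s>1).$$
Choose $u$ so that $c_*s^\alpha-us$ has its unique maximum at a point $s_0<1$ with $c_*s_0^\alpha>c'$. Then $\sup_s(\varphi(s)-us)<Su^{-\gamma}$. At the prices $\lambda=un^{\alpha-1}$ this contradicts Lemma 4.

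So $V_n/n^\alpha\to c_*$. The bounds on $c_*/(pD)$ follow from (2). $\square$

### E. Proof of Theorem 3 and Construction of the Algorithms

Suppose first that $n$ is known, and put $\lambda=u_*n^{\alpha-1}$. Then
$$S\lambda^{-\gamma}+\lambda n=c_*n^\alpha,\qquad\lambda^{-\gamma}\asymp\lambda n\asymp n^\alpha.$$
We construct an algorithm with regret at most $(c_*+C\sqrt\epsilon)n^\alpha$. The parameters $M$ and $\delta$ below do not depend on $n$, and $n$ is taken large last.

Let $\mathcal G$ consist of the functions on $X$ with $|g(0)|\le1$, $|\partial_ig(0)|\le1$ and $|\partial_{ij}g|\le D$. Cover it by relatively open sets $\mathcal G_1,\dots,\mathcal G_N$ of $C^1$ diameter at most $\kappa$. The number $N$ depends only on $p,D,\epsilon$.

Partition $X$ into cells of side $h$. On each cell we write $f\in\mathcal F$ as
$$f(x)=\ell_Q(x)+h^2g_Q(y),\qquad\ell_Q\text{ affine},\quad g_Q\in\mathcal G_{i(Q)}.$$
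For arbitrary $g_Q'\in\mathcal G_{i(Q)}$, the differences $h^2(g_Q'-g_Q)$ are flat. By (17), the function $(1-\epsilon)[f+\sum_Q\chi_Qh^2(g_Q'-g_Q)]$ belongs to $\mathcal F$. Put $\mathcal H_Q=(1-\epsilon)(\ell_Q+h^2\mathcal G_{i(Q)})$. The equality case of (11) gives
$$\sum_QU_{\lambda'}(\mathcal H_Q|_{Q^\circ})\le U_{\lambda'}(\mathcal F)\qquad\text{for every }f\in\mathcal F,\ \lambda'>0.\tag{19}$$
It remains to play the local games nearly optimally, and to learn cheaply which ones to play.

**1) The case $p\ge5$.** Take $M\le h/\sqrt\lambda<2M$, $\ell_Q=T_Qf$ and $\delta=\epsilon/8$. Round $\lambda/h^2$ up to an integer power $\bar\lambda$ of $1+\epsilon$. Only finitely many values of $\bar\lambda$ occur as $n$ varies.

*Local tables.* A *type* is a pair $(a,i)$ with $a\in\delta\mathbb Z\cap[-1,1]$ and $i\le N$. In its linear game, a player sees $y_t\in X^\circ$, outputs $b_t$, and then sees
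$$e_t\in I_a=[-1-a-3\delta,\ 1-a+3\delta].$$
The regret is $\sup_{g\in\mathcal G_i}\sum2e_t(g(y_t)-b_t)$. Define
$$\Phi(L)=\sup\ \mathbb E\Big[\sup_{g\in\mathcal G_i}\Big(L(g)+\sum_{t\le\tau}2e_tg(y_t)\Big)-\bar\lambda\tau\Big].$$
The outer supremum is over processes of bounded length in which $y_t$ and the stopping decision depend on the past, and $e_t$ has the mean zero law on the endpoints of $I_a$. The number $v(a,i)=\Phi(0)$ is finite, by (F3) applied to a finite net of $\mathcal G_i$.

The map $e\mapsto\Phi\big(g\mapsto L(g)+2eg(y_t)\big)$ is convex and $C$-Lipschitz. Its chord over $I_a$ has value at most $\Phi(L)+\bar\lambda$ at zero. Let $2b_t$ be the slope of this chord, with $L$ the accumulated regret. Then $|b_t|\le C$, and the regret after $k$ samples is at most $v(a,i)+\bar\lambda k$.

Round $y_t$ and $e_t$ to sufficiently fine finite subsets of $X^\circ$ and $I_a$, and restart every $\lceil(1+v(a,i))/(\epsilon\bar\lambda)\rceil$ samples. The strategy becomes a finite table, with regret at most
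$$v(a,i)+(1+2\epsilon)\bar\lambda k.\tag{20}$$

Given $f$, choose grid values $a_Q$ with $|f-a_Q|\le\delta$ on $Q$. A process in the definition of $v(a_Q,i(Q))$ yields a source for $\mathcal H_Q|_{Q^\circ}$ with labels $(1-\epsilon)(\ell_Q(x_t)+e_t)\in[-1,1]$. Its terms in (13) are $(1-\epsilon)^2[2h^2e_tg(y_t)-h^4g(y_t)^2]$, and $h^4=o(\lambda)$. Lemma 1, Lemma 4 and (19) with $\lambda'=(1-\epsilon)^3\lambda$ therefore give
$$h^2\sum_Qv(a_Q,i(Q))\le(1+C\epsilon)S\lambda^{-\gamma}.\tag{21}$$

*The algorithm.* At time $t$:

1. Compute the output $\hat\ell_t$ of the tree regressor with $s_j=C4^{-j}$. An input in a core stops at side $h$. An input in a layer descends to a side of order $\sqrt\lambda$, at which the Taylor error is at most $\lambda/4$.
2. In a layer, put $b_t=0$. In a core, let $b_t$ mix that cell's copies of all the tables, using (F3) for linear gains. Table $(a,i)$ is *active* if the clipped value of $\hat\ell_t$ is within $2\delta$ of $a$. Otherwise it outputs $0$ and ignores the sample.
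3. Predict $\hat\ell_t+h^2b_t$, clipped to $[-1,1]$, and update all components with $e_t=d_t-\hat d_t$.

With storage created on first use, this costs $O(\log n)$ per sample.

An active table has $|\hat d_t-a|\le3\delta$, so it receives $e_t\in I_a$. When table $(a_Q,i(Q))$ is inactive, $|f(x_t)-\hat d_t|\ge\delta/2$. The negative term in (4) then outweighs $2h^2e_tg_Q(y_t)$. In a layer, the Taylor error costs at most $\lambda$ per sample. Thus (4), (5), (20) and (21) give
$$R_n(f)\le(1+C\epsilon)c_*n^\alpha+Ch^2\sqrt{nh^{-p}\ln(N/\epsilon)}+C\sqrt n\sum_j4^{-j}\sqrt{N_j}.$$
Here $N_j\le2^{jp}$ always, and $N_j\le2p\epsilon2^{jp}$ once $2^{-j}\le\epsilon h$. The last two terms are therefore at most
$$Cn^\alpha\big[M^{2-p/2}\sqrt{\ln(N/\epsilon)}+(\epsilon M)^{2-p/2}+\sqrt\epsilon\,\big].$$
Since $p>4$, this is at most $C\sqrt\epsilon\,n^\alpha$ for large $M$.

**2) The case $p\le3$.** Take $M\le h\lambda^{-1/4}<2M$ and $\lambda'=(1-\epsilon)^2\lambda$. Let $\ell_Q$ be $T_Qf$ with its coefficients in $y$ rounded to multiples of $h^2$. Apply Lemma 2 to the cubes of side $\epsilon h$ in the layer, with $\beta=Ch^2$. Together with (11), this gives
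$$U_{\lambda'}(\mathcal H_Q)\le U_{\lambda'}(\mathcal H_Q|_{Q^\circ})+C(\epsilon M^p+\epsilon^{-p}\ln M).\tag{22}$$

*Local experts.* Polynomials belonging to $\mathcal G$ are $C^1$ dense in it, by shrinking, smoothing and the Weierstrass theorem. So each $\mathcal G_i$ has a finite $\delta$-net $\mathcal N_i\subset\mathcal G_i$ in $C^1$ that consists of polynomials.

For a cell $Q$ and a pair $(\ell,i)$, consider the game against $(1-\epsilon)(\ell+h^2\mathcal N_i)$ at price $\lambda'$, limited to $n$ samples. Round positions, labels, predictions and losses to multiples of $n^{-2}$, which changes all regrets by $O(1/n)$. A state consists of the time and the $|\mathcal N_i|$ accumulated regrets, so there are $n^{O(1)}$ states and moves. Backward induction solves this game in polynomial time. For the true pair $(\ell_Q,i(Q))$, the resulting strategy has priced regret at most $U_{\lambda'}(\mathcal H_Q)+1$.

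To correct the net error, the expert for $(\ell,i)$ also runs a tree regressor in the variable $y$. It has depth $\lceil\log_2n\rceil$, scales $s_j=C\min\{\delta,4^{-j}\}$, and errors $e_t=d_t-\ell(x_t)$. Its outputs $b_t$ satisfy $|b_t|\le C\sqrt\delta$.

The expert gives the solved game the labels $(1-\epsilon)(d_t-h^2b_t)\in[-1,1]$. When that game predicts $(1-\epsilon)a_t$, the expert predicts $a_t+h^2b_t$, clipped to $[-1,1]$.

Consider the true pair. Let $\bar g\in\mathcal N_{i(Q)}$ be nearest to $g_Q$, and let $n_Q$ be the number of samples in $Q$. Relative to the predictions $\ell_Q+h^2(\bar g+b_t)$, the expert has regret at most
$$(1-\epsilon)^{-2}\big(U_{\lambda'}(\mathcal H_Q)+1\big)+\lambda n_Q.\tag{23}$$
Relative to $f$, those predictions have regret
$$\sum\big[2h^2e_t(g_Q-\bar g-b_t)+h^4\big((\bar g+b_t)^2-g_Q^2\big)\big]\le Ch^2\delta^{1/4}\sqrt{n_Q}+Ch^4\sqrt\delta\,n_Q+1.\tag{24}$$
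Here we applied (5) to $g_Q-\bar g$ and used $\sum_js_j2^{jp/2}\le C\delta^{1/4}$.

*Choosing the experts.* We use the counting argument of [13]. Order the cells along a path of neighbors, and cut the path into blocks of $\lceil\ln n\rceil$ cells; the last block may be shorter. The first cell of a block has at most $n^C$ possible values of $\ell_Q$. Neighboring affine functions differ by $O(h^2)$ on either cell, so each later $\ell_Q$ has at most $C$ possible values given the preceding one.

Each block thus has an explicit list of at most $n^C(CN)^{\lceil\ln n\rceil}=n^{O(1)}$ sequences of pairs, which contains the true sequence. Run (F3) over this list within each block. The running time is polynomial, and the total extra loss is at most $Ch^{-p}\ln(2N)$.

Sum (23) and (24) over the $h^{-p}\le CM^{-p}n^\alpha$ cells. By (19), (22) and Lemma 4,
$$R_n(f)\le c_*n^\alpha+Cn^\alpha\big[\epsilon+M^{-p}\big(\epsilon^{-p}\ln M+\ln(2N)\big)+M^4\delta^{1/4}\big].$$
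Taking $M$ large and then $\delta$ small gives the required bound.

**3) Unknown length.** Put $n_i=\lceil(1+\epsilon)^i\rceil$. Run the algorithm for horizon $n_i$ during the times $\epsilon n_i<t\le n_i$. Combine these copies as sleeping experts, with prior weights proportional to $i^{-2}$. A bounded number of copies is awake at any time, so the order of the cost is unchanged.

Let $\bar R(n)$ be the worst case regret of the combination. For large $n$ with $n_{i-1}<n\le n_i$, padding and (F3) give
$$\bar R(n)\le\bar R(\lfloor\epsilon n_i\rfloor)+(c_*+C\sqrt\epsilon)n_i^\alpha+O(\ln i).$$
Since $\epsilon n_i\le2\epsilon n$, iteration yields
$$\limsup_n\frac{\bar R(n)}{n^\alpha}\le\frac{c_*+C\sqrt\epsilon}{1-(2\epsilon)^\alpha}.$$
For small $\epsilon$ this is less than $(1+\varepsilon)c_*$, and Theorem 2 completes the proof. $\square$

## V. Concluding Remarks

We have replaced the $o(p^2n)$ guarantee of [1] by a regret that is asymptotically within any prescribed factor $1+\varepsilon$ of the minimax value, in every dimension except four. For $p\ge5$ we have also found the dependence on the dimension up to absolute constants.

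Three limitations remain. The case $p=4$ is not covered, because all levels of the tree then contribute equally to (5) and the reduction to cells fails. We have no closed form for $c_*$. Finally, the algorithms of Theorem 3 need $D$, and their tables and nets grow very quickly as $\varepsilon\to0$; the algorithm of Theorem 1 has neither drawback.
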